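\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\go}{\omega}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\inj}{\mathrm{inj}}

\begin{document}

\title{The Limits of Persuasion by Linear Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Can a sender compress her data into a few linear indices before she decides what to disclose? If her utility is quadratic with $\nu$ directions of convexity, then $\nu$ non-linear scores always suffice, and under an elliptical prior the scores are linear. We show that the second fact does not extend, even approximately. In the worst case, $k$ linear indices followed by arbitrary processing are worth exactly as much as $k+1$ messages. There are log-concave priors, arbitrarily close to the Gaussian, under which a fixed share of the gain from persuasion requires a number of indices exponential in $\nu$. Over all log-concave priors, the worst-case normalized loss is of order $k^{-2/\nu}$, with constants independent of every dimension. Even with a bounded conflict of interest, the sender may need a constant fraction of all $M$ coordinates while $\nu$ is an arbitrarily small power of $M$.

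\vspace{5pt}\noindent
\textbf{Keywords}: Bayesian Persuasion, Dimension Reduction, Linear Signals, Coarse Communication\\
\textbf{JEL}: D82, D83
\end{abstract}

\section{Introduction}

Many disclosure rules have two stages. A rating agency, a bank supervisor or a school first condenses its records into a few weighted averages. It then turns these indices into a report. The second stage can be intricate, but the first is linear. We ask how many indices the first stage needs.

The natural benchmark comes from \citet{MS}. They show that, when the sender cares about the posterior mean of a state in $\R^M$, an optimal policy takes values in an \emph{optimal information manifold}. Its dimension is at most $\nu$, the number of directions in which her utility is convex. The map onto this manifold is non-linear in general. When utility is quadratic and the prior is elliptical, however, it is a linear projection of rank $\nu$. This suggests a robust version of their result: for any reasonably regular prior, a moderate number of linear indices should capture a good share of the gain, at least if the sender may process them as she likes.

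We show that this is false, and we determine by how much it fails. Throughout, the sender chooses her $k$ indices knowing the prior and her own utility, and then applies any non-linear, randomized rule to them. There are three main findings.

\emph{First}, $k$ linear indices are always at least as valuable as $k+1$ messages, and in the worst case they are no more valuable. Any problem with a bounded state can be extended by nearly independent nuisance coordinates so that the unconstrained value is preserved while the value of $k$ indices falls to that of $k+1$ messages, for all $k$ at once (Theorem \ref{thm:embed}). In particular, up to an arbitrarily small error, there are quadratic problems with nearly Gaussian, log-concave priors in which
\[
\text{optimal gain}=\nu,\qquad \text{gain from any $k$ linear indices}\le 2\ln(k+1).
\]

\emph{Second}, over all log-concave priors and quadratic utilities, the largest loss from using $k$ indices lies between $(k+1)^{-2/\nu}$ and $Ck^{-2/\nu}$ times the value of the corresponding Gaussian problem, where $C$ is a universal constant (Theorem \ref{thm:rate}). Thus the dimension of the optimal information manifold does govern linear compression, but it enters the exponent.

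\emph{Third}, the failure does not require extreme preferences or an enormous state space. For every even $d$, there are examples with a nearly isotropic, log-concave prior and utility weights independent of the dimension, in which $\nu\le dM^{1/d}$ but a constant fraction of $M$ indices is needed (Theorem \ref{thm:tensor}). We also obtain an exponential gap under an exactly Gaussian prior with a polynomial utility (Proposition \ref{prop:gauss}). Hence neither hypothesis of the linearity result can be dropped.

The mechanism is as follows. Suppose that the sender wants to reveal $X$ and to leave the expectation of $Z$ unchanged, where $Z$ is noise plus a faint non-linear trace of $X$. News about $X$ moves the expected trace. The sender can cancel this by letting her message depend slightly on the noise, but different messages call for corrections in different directions. With $k$ linear indices she sees only $k$ directions of the noise. Her posteriors about $X$ are then confined to a $k$-dimensional family, and within such a family $k+1$ messages are enough.

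Section \ref{sec:lit} discusses earlier work and Section \ref{sec:model} sets up the model. Sections \ref{sec:embed}--\ref{sec:tensor} present the three findings, Section \ref{sec:gauss} treats Gaussian priors, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Literature Review}\label{sec:lit}

We work in the framework of \citet{KG}. \citet{Tamura} bounds the value of quadratic persuasion by a semidefinite program and shows that a linear signal attains the bound under a Gaussian prior. \citet[Proposition 6]{MS} extend this to elliptical priors, and their Theorem 5 bounds the dimension of the optimal information manifold in general. \citet{KS} prove existence and uniqueness of the optimal map for non-degenerate quadratic utilities. \citet{SB} study quadratic persuasion for general priors through completely positive programming. The utility in our examples is a weighted form of their privacy objective.

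It is known that linear signals need not be \emph{exactly} optimal. In the two-dimensional model of \citet{RS}, \citet{DK} characterize the priors for which revealing a linear combination of the coordinates is optimal. Such results leave open whether the loss is small, and whether additional indices or a non-linear second stage remove it. We know of no earlier lower bound on the number of indices. Other restrictions on the form of a signal are studied by \citet{BCC} and \citet{JWX}.

Theorem \ref{thm:embed} connects our question to persuasion with a limited number of messages \citep{DKQ,AT}. The easy direction, that indices can simulate messages, is close to the polyhedral description of finite optimal signals in \citet{MS} and \citet{KMSW}. We prove it with the multinomial logit rule familiar from entropy maximization and rational inattention \citep{MM}. Our contribution is the converse and its quantitative forms.

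Several tools are borrowed. Our near-optimal signals are independent of the concealed coordinates, and so are privacy-preserving in the sense of \citet{SY}. The rate $k^{-2/\nu}$ is the classical one for vector quantization, and our upper bound is a version of Pierce's lemma \citep[see][]{GL}. The prior in Theorem \ref{thm:tensor} is a variant of the spiked tensor model of \citet{RM}. The tensor power argument in Proposition \ref{prop:gauss} goes back to \citet{Welch}.

\section{Model}\label{sec:model}

The state $\go\in\R^M$ has a density $\mu_0$ and a finite covariance matrix $\Sigma$. A \emph{signal} is a random vector $s=\sigma(\go,\xi)$, where $\sigma$ is a Borel map and $\xi$ is a uniform random variable independent of $\go$. The receiver's action is $a=E[\go|s]$ and the sender's utility is $W(a)$. We assume that $W$ is continuous and that $|W|$ is dominated by a convex, $\mu_0$-integrable function. The \emph{gain} from the signal is
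\[
E[W(a)]-W(E[\go]).
\]

\begin{definition}[Linear indices]
A signal \emph{uses $k$ indices} if $s=\sigma(L\go,\xi)$ for some linear map $L:\R^M\to\R^k$. We write $V$ for the supremum of the gain over all signals, $V_k$ for the supremum over signals that use $k$ indices, and $U_K$ for the supremum over signals that take at most $K$ values.\footnote{The supremum in $V_k$ is over both $L$ and $\sigma$. Drawing $L$ at random and announcing it does not help, since the resulting gain is an average of gains that are at most $V_k$.}
\end{definition}

A problem is \emph{quadratic} if $W(a)=a^\top Ha$ with $H$ symmetric and non-degenerate. In that case $\nu\ge1$ denotes the number of positive eigenvalues of $H$. The covariance matrix of $a$ lies between $0$ and $\Sigma$, so $V$ is at most the \emph{Gaussian value}
\begin{equation}\label{eq:B}
B=\max_{0\preceq Q\preceq\Sigma}\tr(HQ),
\end{equation}
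which is the sum of the positive eigenvalues of $\Sigma^{1/2}H\Sigma^{1/2}$.

Two known facts frame our results, although no proof below uses them. For elliptical priors, $V_\nu=V=B$. For an arbitrary prior density, write $W(a)=\|a_+\|^2-\|a_-\|^2$ in suitable coordinates, with $a_+\in\R^\nu$. Then the optimal action is a function of the state, and $a_-$ is a $1$-Lipschitz function of $a_+$ \citep{MS,KS}. Reporting the $\nu$ non-linear scores $a_+(\go)$ therefore attains $V$.

\section{Linear Indices and Coarse Communication}\label{sec:embed}

We begin with what indices can always achieve.

\begin{proposition}[Indices simulate messages]\label{prop:logit}
In every problem, $V_k\ge U_{k+1}$ for all $k\ge1$.
\end{proposition}

This guarantee looks wasteful, because a single index can already carry a continuum of messages. Our first theorem shows that it cannot be improved.

\begin{theorem}[Indices can be worth no more than messages]\label{thm:embed}
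Consider a base problem on $\R^m$ with a compactly supported density $f$, a continuous utility $w$, and values $V^0$ and $U^0_K$. For every $\delta>0$ there are an integer $D$, a weight $\Lambda>0$ and a density $\mu_0$ on $\supp f\times\R^D$ such that the problem with prior $\mu_0$ and utility
\[
W(a_1,a_2)=w(a_1)-\Lambda\|a_2\|^2
\]
satisfies
\[
|V-V^0|\le\delta\qquad\text{and}\qquad |V_k-U^0_{k+1}|\le\delta\quad\text{for all }k\ge1.
\]
The prior is within total variation distance $\delta$ of $f\otimes\mathcal N(0,I_D)$. If $f$ is log-concave, then $\mu_0$ can be taken log-concave.
\end{theorem}

The new coordinates add only directions of strict concavity. They do not affect the bound on the dimension of the optimal information manifold, and a quadratic problem remains quadratic. Starting from a Gaussian base gives the following.

\begin{corollary}[Exponentially many indices]\label{cor:exp}
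For every $\nu\ge1$ and $\delta>0$, there is a quadratic problem with $\nu$ positive eigenvalues, whose prior is log-concave and within total variation distance $\delta$ of the standard Gaussian, such that $V\ge\nu-\delta$ and
\[
V_k\ \le\ \nu\big(1-(k+1)^{-2/\nu}\big)+\delta\ \le\ 2\ln(k+1)+\delta\qquad\text{for all }k\ge1.
\]
\end{corollary}

Under the Gaussian prior itself, $\nu$ indices deliver the whole gain $\nu$. Under the perturbed prior, the best $\nu$ indices deliver at most about $2\ln\nu$, and half of the gain requires at least about $2^{\nu/2}$ of them.

\section{The Worst-Case Loss}\label{sec:rate}

Let $\mathcal Q_\nu$ be the class of quadratic problems, in any dimension $M$, that have $\nu$ positive eigenvalues and a log-concave prior. We measure losses relative to the Gaussian value \eqref{eq:B}.

\begin{theorem}[The price of linearity]\label{thm:rate}
There is a universal constant $C$ such that, for all $\nu,k\ge1$,
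\[
(k+1)^{-2/\nu}\ \le\ \sup_{\mathcal Q_\nu}\frac{V-V_k}{B}\ =\ \sup_{\mathcal Q_\nu}\frac{V-U_{k+1}}{B}\ \le\ C\,k^{-2/\nu}.
\]
\end{theorem}

To guarantee a loss of at most $\delta B$, the sender therefore needs at least $\delta^{-\nu/2}-1$ indices, and $\lceil(C/\delta)^{\nu/2}\rceil$ are enough, however large $M$ is. Even when the optimal information manifold is a curve, no fixed number of indices is always lossless.

The upper bound uses log-concavity only through a bound on fourth moments. Some control of the tails is indispensable.

\begin{corollary}[No guarantee for general priors]\label{cor:tails}
For every $k\ge1$ and $\delta>0$, there is a quadratic problem with $\nu=1$ in which $V>0$ and $V_k\le\delta V$.
\end{corollary}

\section{Bounded Conflicts of Interest}\label{sec:tensor}

Theorem \ref{thm:embed} does not bound the number of nuisance coordinates or the weight on them. We now give explicit examples in which both are controlled. The sender's utility is
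\begin{equation}\label{eq:W}
W(a_1,a_2)=\|a_1\|^2-\Lambda\|a_2\|^2,\qquad a_1\in\R^\nu,\ a_2\in\R^{M-\nu}.
\end{equation}
The covariance matrix will be close to the identity. Hence $\Lambda$ measures the conflict of interest, and does not merely reflect the units of measurement.

\begin{theorem}[An explicit lower bound]\label{thm:tensor}
Let $d\ge2$ be even, $\nu\ge50d$, and $M=\nu+\binom{\nu+d-1}{d}$. There is a log-concave prior on $\R^M$ with $0.99\,I\preceq\Sigma\preceq1.01\,I$ such that, for the utility \eqref{eq:W} with any $\Lambda>0$,
\[
V\ge\frac\nu2\qquad\text{and}\qquad V_k\ \le\ 28\,d\,k^{1/d}+C_0\,\nu\,\Lambda^{-1/(d-1)}\quad\text{for all }k\ge1.
\]
Here $C_0$ is a universal constant.
\end{theorem}

For $d=2$, the state consists of a Gaussian vector $X$ and a noisy copy of the matrix $XX^\top-I$, with an event of exponentially small probability removed. The sender wishes to disclose $\nu$ factors without moving expectations about noisy measurements of their interactions.

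\begin{corollary}[A constant fraction of all coordinates]\label{cor:fraction}
In Theorem \ref{thm:tensor}, fix $\delta\in(0,1)$ and set $\Lambda=(4C_0/\delta)^{d-1}$. Then $\nu\le dM^{1/d}$, whereas $V_k\ge\delta V$ requires
\[
k\ \ge\ \Big(\frac{\delta\nu}{112\,d}\Big)^d\ \ge\ \Big(\frac{\delta}{900}\Big)^dM.
\]
\end{corollary}

Hold $d$ and $\delta$ fixed and let $\nu$ grow, so that $\Lambda$ does not change. Non-linear scores reduce the dimension from $M$ to $O(M^{1/d})$ at no cost. A linear map that preserves even a share $\delta$ of the gain reduces it by at most a constant factor. Alternatively, let $d$ grow and take $\nu=\lceil224d/\delta\rceil$. Then $\nu=O(\ln M)$ and $\Lambda$ is polynomial in $M$, while the sender needs at least $2^d\ge M^{c}$ indices, with $c>0$ depending only on $\delta$. We have not tried to optimize the numerical constants.

\section{Gaussian Priors}\label{sec:gauss}

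So far we have kept utility quadratic and perturbed the prior. We now keep the prior exactly Gaussian and move the non-linearity into the sender's preferences.

\begin{proposition}[Polynomial utility]\label{prop:gauss}
Let $d\ge3$ be odd, and let the prior be standard Gaussian on $\R^\nu\times(\R^\nu)^{\otimes d}$. With $\beta=\nu^d(2\pi)^{-(d-1)/2}$, let
\[
W(a_1,a_2)=\|a_1\|^2-2\,\|a_1^{\otimes d}-\beta a_2\|^2.
\]
Then the Hessian of $W$ has at most $\nu$ nonnegative eigenvalues at every point, $V\ge\nu/(2\pi)$, and $V_k\le d\,k^{1/d}$ for all $k\ge1$.
\end{proposition}

Taking $d$ close to $\ln k$ gives $V_k=O(\ln k)$. In the worst case, a fixed share of the gain again requires exponentially many indices.

\section{Conclusion}\label{sec:concl}

Optimal persuasion reduces the state to $\nu$ numbers. Outside the elliptical-quadratic case, these numbers cannot in general be replaced by a manageable set of linear indices. The only general guarantee for $k$ indices is the value of $k+1$ messages.

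Two questions remain. We do not know the best trade-off between the number of indices and the weight $\Lambda$, of which Theorem \ref{thm:tensor} gives one side. Our bounds also concern indices that are fixed in advance. They do not cover a sender who chooses each index after seeing the values of the previous ones.

\appendix

\section{Two Lemmas}

For random vectors $\go$ and $s$ on a common probability space, write $G(\go,s)=E[W(E[\go|s])]-W(E[\go])$. Every joint law of $(\go,s)$ is generated by some signal.

\begin{lemma}[Stability]\label{lem:stab}
Let $\go,\go',s$ be defined on a common probability space.
\begin{itemize}
\item[(i)] If $\go$ and $\go'$ take values in a compact convex set $S$ on which $W$ has a concave modulus of continuity $\varpi$, then
\[
|G(\go,s)-G(\go',s)|\le2\varpi\big(\operatorname{diam}(S)\,P(\go\ne\go')\big).
\]
\item[(ii)] If $W(a)=a^\top Ha$, then
\[
|G(\go,s)-G(\go',s)|\le\|H\|_{\rm op}\,\|\go-\go'\|_{L^2}\big(\|\go\|_{L^2}+\|\go'\|_{L^2}\big).
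\]
\end{itemize}
Consequently, $V$ and $U_K$ are continuous in the prior, uniformly in $K$, for total variation in case (i) and for the $2$-Wasserstein distance in case (ii).
\end{lemma}

\begin{proof}
For (i), conditional expectation is a contraction in $L^1$. Apply Jensen's inequality to $\varpi$ in each of the two terms of $G$. For (ii), $G(\go,s)=E[b^\top Hb]$ with $b=E[\go|s]-E[\go]$, and $\go\mapsto b$ is a linear contraction in $L^2$. For the last claim, couple the two priors optimally and use the same $s$ for both.
\end{proof}

All our lower bounds for quadratic utility use the following construction. Under a reference probability $\tilde P$, let $X$ have a density and let $N\sim\mathcal N(0,I_D)$ be independent of $X$. Let $h$ be an $\R^D$-valued map with $\tilde E[h(X)]=0$ and $\tilde E[h(X)h(X)^\top]=I_D$. For $0<\eps\le1$, put
\begin{equation}\label{eq:Z}
Z=N+\eps h(X),\qquad\go=(X,Z).
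\end{equation}
Let $\Omega$ be a Borel set with $\tilde P(\go\notin\Omega)\le\eta\le1/2$. The prior is the law of $\go$ under $P=\tilde P(\cdot\,|\,\go\in\Omega)$, and $E$ denotes expectation under $P$.

\begin{lemma}[Leakage]\label{lem:leak}
Let $s$ use $k$ indices, and put $y^2=E\|E[Z|s]-E[Z]\|^2$. There is an orthogonal projection $\Pi$ of $\R^D$, of rank at most $k$, such that
\[
E\big\|(I-\Pi)E[h(X)|s]\big\|\le\frac{y+5\sqrt{\eta D}}{\eps}
\qquad\text{and}\qquad
E\big\|\Pi E[h(X)|s]\big\|\le\sqrt{2k}.
\]
\end{lemma}

\begin{proof}
Write $s=\sigma(L_1X+L_2Z,\xi)$, with $\xi$ independent of $(X,N)$ under $\tilde P$ and hence under $P$. Let $\Pi$ project onto $(\ker L_2)^\perp$, and put $N'=(I-\Pi)N$. Since $L_2N=L_2\Pi N$, the signal is a function of $(X,\Pi N,\xi)$. It is therefore independent of $N'$ under $\tilde P$. For any Borel map $g$ with $\|g\|\le1$, we get $\tilde E[g(s)^\top N']=0$, and so
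\[
E[g(s)^\top N']=-\frac{\tilde E[g(s)^\top N'\,\mathbf 1_{\go\notin\Omega}]}{\tilde P(\go\in\Omega)}\le2\sqrt{\eta D}
\]
by the Cauchy--Schwarz inequality. Taking the supremum over $g$ gives $E\|E[N'|s]\|\le2\sqrt{\eta D}$. In the same way, $\tilde E[Z]=0$ and $\tilde E\|Z\|^2\le2D$ give $\|E[Z]\|\le3\sqrt{\eta D}$. The first claim now follows from
\[
\eps(I-\Pi)E[h(X)|s]=(I-\Pi)\big(E[Z|s]-E[Z]\big)+(I-\Pi)E[Z]-E[N'|s].
\]
The second follows from Jensen's inequality and $E\|\Pi h(X)\|^2\le2\tilde E\|\Pi h(X)\|^2\le2k$.
\end{proof}

\section{Proofs for Section \ref{sec:embed}}

\begin{proof}[Proof of Proposition \ref{prop:logit}]
Translate the state so that $E[\go]=0$. Let $s$ take $K\le k+1$ values, with probabilities $p_i>0$ and posterior means $a_i$. Fix $\theta\in(0,1)$. For affine functions $\ell=(\ell_1,\dots,\ell_K)$ with $\ell_K=0$, define
\[
F(\ell)=E\Big[\ln\sum_ie^{\ell_i(\go)}\Big]-\sum_ip_i\ell_i(\theta a_i).
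\]
We have $\sum_ip_i\ell_i(a_i)=E[\ell_s(\go)]\le E[\max_i\ell_i(\go)]$ and $\ell_i(0)=E[\ell_i(\go)]$. Therefore
\[
F(\ell)\ge(1-\theta)\,E\Big[\max_i\ell_i(\go)-\sum_ip_i\ell_i(\go)\Big].
\]
The right side is continuous and positively homogeneous in $\ell$. It is positive unless all $\ell_i$ agree almost surely, which forces $\ell=0$ because the prior has a density. Hence $F$ attains its minimum.

At a minimizer, put $\pi_i=e^{\ell_i}/\sum_je^{\ell_j}$. The first-order conditions are $E[\pi_i(\go)]=p_i$ and $E[\pi_i(\go)\go]=\theta p_ia_i$ for $i<K$. They follow for $i=K$ by summation. The signal that sends $i$ with probability $\pi_i(\go)$ uses $K-1$ indices, and it induces $\theta a_i$ with probability $p_i$. Now let $\theta\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:embed}]
Let $S$ be the convex hull of $\supp f$ and let $b=\max_Sw-\min_Sw$. If $f$ is log-concave, we first replace it by the density proportional to $f(x)e^{-\alpha\|x\|^2}$, with $\alpha>0$ small. By Lemma \ref{lem:stab}(i), this changes $V^0$ and all $U^0_K$ by a uniformly small amount. So in the log-concave case we may assume that $f(x)e^{\alpha\|x\|^2}$ is log-concave. We construct a sequence of problems, indexed by $n$, and show that every late member works.

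\medskip\noindent\emph{Step 1: the construction.}
Let $h_n:\R^m\to\R^{D_n}$ list an $L^2(f)$-orthonormal basis of the polynomials of degree at most $n$ that have mean zero under $f$. For $R>1$, use \eqref{eq:Z} with $X\sim f$ under $\tilde P$, $h=h_n$, and
\[
\eps=R^{-2},\qquad\Lambda=\eps^{-3},\qquad\Omega=S\times\{\|z\|\le R\},\qquad\eta=\tilde P(\go\notin\Omega).
\]
On $\Omega$, the prior density is proportional to
\begin{equation}\label{eq:dens}
f(x)\,e^{-\|z\|^2/2+\varphi(x,z)},\qquad\varphi(x,z)=\eps z^\top h_n(x)-\tfrac12\eps^2\|h_n(x)\|^2.
\end{equation}
Fix $n$ and let $R\to\infty$. Then $\varphi$ and its second derivatives tend to zero uniformly on $\Omega$. Moreover, $\eta\le\tilde P(\|N\|>R-1)$ for large $R$, so $\eta$ tends to zero faster than any power of $R$. We can thus choose $R=R_n$ such that
\begin{equation}\label{eq:small}
\sup_\Omega|\varphi|\le\frac1n,\qquad\tilde P(\|N\|>R)\le\frac1n,\qquad\sqrt{b\eps}+\frac{5\sqrt{\eta D_n}}{\eps}\le\frac1n.
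\end{equation}
In the log-concave case we also require that $\alpha\|x\|^2+\|z\|^2/2-\varphi$ be convex on $\Omega$, which makes the prior log-concave. By \eqref{eq:dens} and \eqref{eq:small}, the total variation distance from the prior to $f\otimes\mathcal N(0,I)$ tends to zero. Denote the values of the $n$th problem by $V^{(n)}$, $V^{(n)}_k$ and $U^{(n)}_K$.

\medskip\noindent\emph{Step 2: the unconstrained value is preserved.}
By \eqref{eq:dens} and \eqref{eq:small}, the conditional density of $X$ given $Z=z$ satisfies $f(x|z)\ge e^{-2/n}f(x)$. Given $(X,Z)$, set $X'=X$ with probability $e^{-2/n}f(X)/f(X|Z)$, and otherwise draw $X'$ afresh from $f$. Conditional on $Z$, the vector $X'$ has density $f$. So $X'$ is independent of $Z$, and $P(X'\ne X)\le2/n$.

Any signal of the base problem can be applied to $X'$. The result is independent of $Z$, so the term $-\Lambda\|a_2\|^2$ contributes nothing to its gain. Conversely, any signal of the $n$th problem is also a signal about $X'$, and that term contributes $-\Lambda y^2\le0$. Lemma \ref{lem:stab}(i) and Proposition \ref{prop:logit} now give
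\begin{equation}\label{eq:lower}
V^{(n)}\to V^0,\qquad V^{(n)}_k\ge U^{(n)}_{k+1}\ge U^0_{k+1}-o(1),
\end{equation}
where $o(1)$ is uniform in $k$.

\medskip\noindent\emph{Step 3: limiting posteriors form a $k$-dimensional family.}
Fix $k$. Choose signals $s_n$ that use $k$ indices and have gain at least $\max\{0,V^{(n)}_k-1/n\}$. A nonnegative gain implies $\Lambda y^2\le b$, that is, $y/\eps\le\sqrt{b\eps}$. By Lemma \ref{lem:leak} and \eqref{eq:small}, there are projections $\Pi_n$ of rank at most $k$ with
\begin{equation}\label{eq:rank}
E\big\|(I-\Pi_n)E[h_n(X)|s_n]\big\|\le1/n.
\end{equation}
Let $\tau_n$ be the distribution of the posterior law of $X$ given $s_n$. It belongs to the weakly compact space $\Delta(\Delta(S))$, where $\Delta(\cdot)$ denotes the set of Borel probability measures. Pass to a subsequence along which $V^{(n)}_k$ tends to its upper limit and $\tau_n\to\tau$. Since the law of $X$ tends to $f$, the barycenter of $\tau$ is $f$. Writing $\bar\rho$ for the mean of $\rho\in\Delta(S)$, we have
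\begin{equation}\label{eq:limsup}
\limsup_nV^{(n)}_k\le\int w(\bar\rho)\,d\tau(\rho)-w(\bar f).
\end{equation}

We claim that the signed measures $\rho-f$, for $\rho\in\supp\tau$, span a space of dimension at most $k$. Suppose instead that $\rho_0-f,\dots,\rho_k-f$ are linearly independent, with $\rho_i\in\supp\tau$. Polynomials are dense among the continuous functions on $S$, so there are polynomials $g_0,\dots,g_k$ with $\int g_j\,d(\rho_i-f)=\mathbf 1_{i=j}$. After subtracting constants, each $g_j$ has mean zero under $f$, and $\int g_j\,d\rho_i=\mathbf 1_{i=j}$. Let $\mathcal G$ be their span, which has dimension $k+1$.

For large $n$, every $g\in\mathcal G$ equals $u^\top h_n$ for a unique $u$, and $\|u\|=\|g\|_{L^2(f)}$. Since $\Pi_n$ has rank at most $k$, some $g^{(n)}\in\mathcal G$ of unit norm has $\Pi_nu=0$. Then \eqref{eq:rank} gives
\[
\int\Big|\int g^{(n)}d\rho\Big|\,d\tau_n(\rho)\le1/n.
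\]
Along a further subsequence, $g^{(n)}$ converges uniformly on $S$ to some $g\in\mathcal G$ of unit norm. Hence $\int g\,d\rho=0$ for $\tau$-almost every $\rho$ and, by continuity, for every $\rho\in\supp\tau$. Taking $\rho=\rho_i$ shows that the coefficient of $g_i$ in $g$ is zero for every $i$. This contradiction proves the claim.

\medskip\noindent\emph{Step 4: $k+1$ messages suffice.}
By the claim, the compact set $A=\{(\rho,w(\bar\rho)):\rho\in\supp\tau\}$ lies in an affine space of dimension at most $k+1$. Its convex hull contains $(f,\int w(\bar\rho)\,d\tau)$. Raise the last coordinate of this point as far as the hull allows. The resulting point lies in a supporting hyperplane, so by Carath\'eodory's theorem it is a convex combination of at most $k+1$ points of $A$. This splits $f$ into at most $k+1$ posteriors, and so defines a signal with at most $k+1$ values in the base problem. By \eqref{eq:limsup},
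\begin{equation}\label{eq:upper}
\limsup_nV^{(n)}_k\le U^0_{k+1}\qquad\text{for each fixed }k.
\end{equation}

It remains to make this uniform in $k$. Partition $S$ into finitely many small convex cells. Reporting only the cell that contains the posterior mean moves that mean by at most the diameter of a cell. Hence $U^0_K\uparrow V^0$. Choose $k_0$ with $U^0_{k_0+1}\ge V^0-\delta/2$. For $k\ge k_0$, \eqref{eq:lower} gives $V^{(n)}_k\le V^{(n)}\le U^0_{k+1}+\delta/2+o(1)$, uniformly in $k$. The finitely many $k<k_0$ are covered by \eqref{eq:upper}. Together with \eqref{eq:lower}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
Let $X\sim\mathcal N(0,I_\nu)$ and $w(a)=\|a\|^2$, so that $V^0=\nu$. The gain from a signal is $\nu-\mathcal E$, where $\mathcal E=E\|X-E[X|s]\|^2$. If $s$ takes $K$ values, Shannon's rate--distortion bound for the Gaussian source gives $\ln K\ge I(X;s)\ge\frac\nu2\ln(\nu/\mathcal E)$ \citep[Chapter 10]{CT}. Thus
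\begin{equation}\label{eq:shannon}
U^0_K\le\nu(1-K^{-2/\nu})\le2\ln K.
\end{equation}
Condition $X$ on a large ball. This preserves log-concavity, and by Lemma \ref{lem:stab}(ii) it changes $V^0$ and all $U^0_K$ by a uniformly small amount. Now apply Theorem \ref{thm:embed}.
\end{proof}

\section{Proofs for Section \ref{sec:rate}}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
\emph{The equality.} The first supremum is at most the second by Proposition \ref{prop:logit}. For the converse, take a problem in $\mathcal Q_\nu$ with matrix $H^0$ and values $V^0,U^0_{k+1},B^0$. Conditioning on a large ball changes these three numbers arbitrarily little, so we may assume that the prior has compact support. Theorem \ref{thm:embed} gives a problem in $\mathcal Q_\nu$ with matrix $H=H^0\oplus(-\Lambda I)$ and
\[
V-V_k\ge V^0-U^0_{k+1}-2\delta.
\]
If $0\preceq Q\preceq\Sigma$, then the upper left blocks satisfy $0\preceq Q_{11}\preceq\Sigma_{11}$ and $\tr(HQ)\le\tr(H^0Q_{11})$. As $\delta\to0$, the block $\Sigma_{11}$ tends to the covariance matrix of the base prior. By \eqref{eq:B}, $B\le B^0+o(1)$. Letting $\delta\to0$ proves the equality.

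\emph{The lower bound} follows from the equality and \eqref{eq:shannon}, since $V^0=B^0=\nu$ in that example.

\emph{The upper bound.} Center the state, whiten it, diagonalize the utility and rescale the coordinates. This gives $W(a)=\|a_+\|^2-\|a_-\|^2$ with $a_+\in\R^\nu$ and $E\|\go_+\|^2=B$. Normalize $B=1$. By Borell's lemma \citep{Borell}, there is a universal $\kappa$ such that $E\|Y\|^4\le\kappa(E\|Y\|^2)^2$ for every log-concave vector $Y$. Hence $E\|a_+\|^4\le\kappa$ for every signal.

By the usual volume bound, for $n\ge1$ a ball of radius $r$ in $\R^\nu$ can be covered by $n$ balls of radius $3rn^{-1/\nu}$. Let $\mathcal C$ consist of the origin and, for each $j\ge0$ with $n_j=\lfloor k2^{-j-1}\rfloor\ge1$, the $n_j$ centers of such a cover of $\{\|x\|\le2^j\}$. Then $|\mathcal C|\le k+1$. Since $\max\{n_j,1\}\ge k2^{-j-2}$, every point with $\|x\|\le2^j$ is within $12\cdot4^jk^{-1/\nu}$ of $\mathcal C$. Taking the smallest such $j$ gives
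\[
\operatorname{dist}(x,\mathcal C)\le12\max\{1,4\|x\|^2\}\,k^{-1/\nu}.
\]

Given any signal, report only a point of $\mathcal C$ nearest to $a_+$. The new posterior mean $\hat a$ is the conditional expectation of $a$ given this report. Therefore $E\|\hat a_-\|^2\le E\|a_-\|^2$ and
\[
E\|a_+\|^2-E\|\hat a_+\|^2=E\|a_+-\hat a_+\|^2\le E\operatorname{dist}(a_+,\mathcal C)^2\le144(1+16\kappa)\,k^{-2/\nu}.
\]
This bounds $V-U_{k+1}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tails}]
Let $w(a)=a^2$ and let $X\in\R$ have density proportional to $|x|^{-3}$ on $1\le|x|\le T$. Then $V^0=E[X^2]\ge2\ln T$ and $P(|X|>t)\le t^{-2}$. A message sent with probability $p$ has a posterior mean $a$ with $p|a|\le\int_0^\infty\min\{p,t^{-2}\}\,dt=2\sqrt p$. So $pa^2\le4$, and $U^0_{k+1}\le4(k+1)$. Take $T$ large and apply Theorem \ref{thm:embed}.
\end{proof}

\section{Proofs for Section \ref{sec:tensor}}

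\begin{proof}[Proof of Theorem \ref{thm:tensor}]
\emph{Step 1: Hermite tensors.}
Let $\mathcal T$ be the space of symmetric tensors in $(\R^\nu)^{\otimes d}$, with the Euclidean inner product. Its dimension is $D=\binom{\nu+d-1}{d}\le(2e\nu/d)^d$. Define
\[
\|z\|_\inj=\max_{\|u_1\|=\dots=\|u_d\|=1}\langle z,u_1\otimes\dots\otimes u_d\rangle\le\|z\|,
\qquad
\He(x)=E_Y\big[(x+iY)^{\otimes d}\big]\in\mathcal T,
\]
where $Y\sim\mathcal N(0,I_\nu)$. For a unit vector $u$ we have $\langle\He(x),u^{\otimes d}\rangle=\He_d(u^\top x)$, where $\He_d$ is the monic Hermite polynomial of degree $d$. If $X$ is standard Gaussian and $u,u'$ are unit vectors, then $\He_d(u^\top X)$ and $\He_d(u'^\top X)$ have mean zero and covariance $d!\,(u^\top u')^d$. The tensors $u^{\otimes d}$ span $\mathcal T$, so $h(X)=\He(X)/\sqrt{d!}$ has mean zero and identity covariance.

Put $r=4\sqrt\nu$ and suppose that $\|x\|\le2\sqrt\nu$. Since $E\|Y\|^d\le(\nu+d)^{d/2}$, we have $E(\|x\|+\|Y\|)^j\le r^j$ for $0\le j\le d$. Expanding the tensor powers gives, for $z\in\mathcal T$ and $u\in\R^\nu$,
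\begin{equation}\label{eq:he}
\begin{gathered}
\|\He(x)\|\le r^d,\qquad|\langle z,\He(x)\rangle|\le r^d\|z\|_\inj,\\
|\langle z,\partial_u^2\He(x)\rangle|\le d^2r^{d-2}\|z\|_\inj\|u\|^2.
\end{gathered}
\end{equation}

We also need the scalar inequality
\begin{equation}\label{eq:scalar}
(\lambda^2/2)^{d/2}\le\He_d(\lambda)+(12d)^{d/2},\qquad\lambda\in\R.
\end{equation}
The zeros of $\He_d$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{d-1}$. Thus $\He_d(\lambda)=\prod_{j=1}^{d/2}(\lambda^2-\lambda_j^2)$ with $\lambda_j^2\le4d$. If $\lambda^2\ge8d$, every factor is at least $\lambda^2/2$. Otherwise $|\He_d(\lambda)|\le(8d)^{d/2}$ and $(\lambda^2/2)^{d/2}\le(4d)^{d/2}$. In both cases \eqref{eq:scalar} follows.

\medskip\noindent\emph{Step 2: the prior.}
Let $\theta=25^{-d}$ and $t=\theta\sqrt\nu\,r^{-d}=\sqrt\nu\,(100\sqrt\nu)^{-d}$. Use \eqref{eq:Z} with $X$ and $N$ standard Gaussian in $\R^\nu$ and $\mathcal T$, and with $\eps=t\sqrt{d!}$, so that
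\[
Z=N+t\He(X).
\]
Here $\eps^2\le d\,10^{-4d}\le2\cdot10^{-8}$. We condition on the compact convex set
\[
\Omega=\{(x,z):\ \|x\|\le2\sqrt\nu,\ \|z\|_\inj\le2d\sqrt\nu\}.
\]

To bound $\tilde P(\go\notin\Omega)$, view $N$ as the symmetrization of a tensor with independent standard Gaussian entries. Symmetrization does not increase $\|\cdot\|_\inj$. For unit vectors we have $\|\otimes_ju_j-\otimes_ju_j'\|^2\le\sum_j\|u_j-u_j'\|^2$. So the Sudakov--Fernique inequality bounds $\tilde E\|N\|_\inj$ by the expected maximum of $\sum_ju_j^\top Y_j$, with $Y_j$ independent copies of $Y$. That expectation is at most $d\sqrt\nu$. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\sqrt\nu$ with probability at most $e^{-\nu/2}$. (See \citealp{BLM}, for both facts.) Hence, outside an event of probability at most
\[
\eta=2e^{-\nu/2},
\]
we have $\|X\|\le2\sqrt\nu$ and $\|N\|_\inj\le(d+1)\sqrt\nu$. By \eqref{eq:he}, we then also have $\|t\He(X)\|\le\theta\sqrt\nu$, and so $\go\in\Omega$.

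On $\Omega$ the prior density is proportional to $e^{-\Psi}$, with $\Psi(x,z)=\frac12\|x\|^2+\frac12\|z-t\He(x)\|^2$. There $\|z-t\He(x)\|_\inj\le3d\sqrt\nu$. By \eqref{eq:he}, the second derivative of $\Psi$ in the direction $(u,v)$ is
\[
\|u\|^2+\|v-t\partial_u\He(x)\|^2-t\langle z-t\He(x),\partial_u^2\He(x)\rangle\ \ge\ \Big(1-\frac{3d^3\theta}{16}\Big)\|u\|^2\ \ge\ 0.
\]
So the prior is log-concave. Since $d$ is even, it is invariant under $x\mapsto-x$, and $E[X]=0$.

For a unit vector $(u,v)$, write $u^\top X+\langle v,Z\rangle=g+\eps\langle v,h(X)\rangle$, where $g$ is standard Gaussian under $\tilde P$. Under $P$, the last term has second moment at most $2\eps^2$. By Cauchy--Schwarz, the variance of $g$ under $P$ lies between $1-\sqrt{3\eta}-4\eta$ and $1/(1-\eta)$. As $\nu\ge100$, we conclude that $0.99\,I\preceq\Sigma\preceq1.01\,I$.

\medskip\noindent\emph{Step 3: $V\ge\nu/2$.}
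Let $\gamma$ be the standard Gaussian measure on $\R^\nu$. The conditional law of $X$ given $Z=z$ has a density with respect to $\gamma$ proportional to $e^{\varphi}\mathbf 1_{\|x\|\le2\sqrt\nu}$, where by \eqref{eq:he}
\[
|\varphi|=\big|t\langle z,\He(x)\rangle-\tfrac12t^2\|\He(x)\|^2\big|\le(2d\theta+\theta^2/2)\nu\le0.007\nu.
\]
This density is therefore at most $e^{0.014\nu}/(1-e^{-\nu/2})\le e^{0.02\nu}$, and the relative entropy of the conditional law with respect to $\gamma$ is at most $0.02\nu$.

The inequality of \citet{Talagrand} states that the squared $2$-Wasserstein distance from a measure to $\gamma$ is at most twice its relative entropy. Optimal couplings can be chosen measurably in $z$ \citep[Corollary 5.22]{Villani}. They define a signal $s$ that has law $\gamma$ conditional on $Z$ and satisfies $E\|X-s\|^2\le0.04\nu$. This signal is independent of $Z$, so $a_2=E[Z]$. Also $\|a_1-s\|_{L^2}\le\|X-s\|_{L^2}\le0.2\sqrt\nu$. The gain is therefore $E\|a_1\|^2\ge0.64\nu$, whatever $\Lambda$ is.

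\medskip\noindent\emph{Step 4: the bound on $V_k$.}
Let $s$ use $k$ indices. Its gain is $v-\Lambda y^2$, where $v=E\|a_1\|^2$ and $y$ is as in Lemma \ref{lem:leak}. Choose an $s$-measurable unit vector $u$ with $u^\top a_1=\|a_1\|$. The conditional Jensen inequality and \eqref{eq:scalar} give
\[
(\|a_1\|^2/2)^{d/2}\le\big\langle E[\He(X)|s],u^{\otimes d}\big\rangle+(12d)^{d/2}\le\big\|E[\He(X)|s]\big\|+(12d)^{d/2}.
\]
Take expectations, and use Jensen's inequality and Lemma \ref{lem:leak}:
\[
(v/2)^{d/2}\le(12d)^{d/2}+\sqrt{2k\,d!}+\frac{5\sqrt{\eta D}}{t}+\frac yt.
\]
The power $2/d$ is subadditive and $2\,d!\le d^d$, so
\[
v/2\le12d+dk^{1/d}+(25\eta D/t^2)^{1/d}+(y^2/t^2)^{1/d}.
\]
Now $t^{-2}=(10^4\nu)^d/\nu$ and $25\eta/\nu\le e^{-\nu/2}$. Since $\nu/d\ge50$, the third term is at most
\[
2e\cdot10^4\,d\,(\nu/d)^2e^{-\nu/(2d)}\le d.
\]
With $q=y^2/\nu$ and $c_1=2\cdot10^4$, we obtain
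\[
v-\Lambda y^2\le28\,dk^{1/d}+\nu\,(c_1q^{1/d}-\Lambda q).
\]
The last bracket is positive only if $q^{1/d}<(c_1/\Lambda)^{1/(d-1)}$. It is therefore at most $c_1^2\Lambda^{-1/(d-1)}$. This proves the theorem with $C_0=c_1^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fraction}]
With the stated $\Lambda$, we have $V_k\le28dk^{1/d}+\delta\nu/4$. If $V_k\ge\delta V\ge\delta\nu/2$, then $k^{1/d}\ge\delta\nu/(112d)$. The remaining claims follow from $(\nu/d)^d\le D\le M\le2D\le2(2e\nu/d)^d$ and $224\sqrt2\,e<900$.
\end{proof}

\section{Proof of Proposition \ref{prop:gauss}}

\begin{proof}
The Hessian of $W$ is negative definite on the $a_2$-directions, so it has at most $\nu$ nonnegative eigenvalues. Write $\go=(X,Z)$ and note that $W(E[\go])=0$.

Consider the following signal $s\in\{-1,1\}^\nu$, where signs are taken coordinate by coordinate. With probability $1/2$, send $\operatorname{sign}X$. Otherwise, send $s$ with probability
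\[
2^{-\nu}\big(1+\nu^{-d}\langle s^{\otimes d},\operatorname{sign}Z\rangle\big).
\]
These numbers are nonnegative, and they sum to one because $d$ is odd. Each message has unconditional probability $2^{-\nu}$, and its posterior mean is $a_1=s/\sqrt{2\pi}$, $a_2=\nu^{-d}s^{\otimes d}/\sqrt{2\pi}$. Thus $\beta a_2=a_1^{\otimes d}$, and the gain is $\nu/(2\pi)$.

Now let a signal use the $k$ indices $L\go$. Under the standard Gaussian prior, $E[\go|L\go]$ lies in the row space of $L$, and hence so does $a$. Therefore $a_2$ lies in a fixed subspace of dimension at most $k$. Let $\Pi$ be the orthogonal projection onto it. Put $A=a_1^{\otimes d}$, $\Gamma=E[AA^\top]$ and $J=\tr\Gamma=E\|a_1\|^{2d}$. Let $a_1'$ be a copy of $a_1$, independent of the state and the signal. By Jensen's inequality,
\[
\tr(\Gamma^2)=E(a_1^\top a_1')^{2d}\le E(X^\top a_1')^{2d}=(2d-1)!!\,J\le d^dJ.
\]
By Cauchy--Schwarz, $E\|\Pi A\|^2=\tr(\Pi\Gamma)\le\sqrt{kd^dJ}\le(J+kd^d)/2$. Hence
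\[
2E\|A-\beta a_2\|^2\ge2E\|(I-\Pi)A\|^2\ge\max\{J-kd^d,0\}.
\]
Since $E\|a_1\|^2\le J^{1/d}$, the gain is at most $J^{1/d}-\max\{J-kd^d,0\}$. This expression is largest at $J=kd^d$, where it equals $dk^{1/d}$.
\end{proof}

\end{document}
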